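# The Three Sample Complexities of Stochastic Rules with Finite Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the sample complexity, jointly in the accuracy $\epsilon$ and the confidence $\delta$, for the stochastic rules defined by an arbitrary family of finite partitions. Every learnable family has one of exactly three behaviors. They are described by a factor $\varphi$ equal to $1$, $\ln\ln(1/\epsilon)$ or $\ln(1/\epsilon)$, and a combinatorial property of the cells decides which one occurs. The sample complexity is of order $(\varphi+\ln(1/\delta))/\epsilon$ for the Hellinger and quadratic distances, $\varphi\ln(1/\delta)/\epsilon$ for the Kullback-Leibler divergence, and $\ln(1/\delta)/\epsilon^2$ for the variation distance. The orders for the quadratic distance and the Kullback-Leibler divergence remain the same in the agnostic model, where nothing is assumed about the source of the examples. Constants may depend on the family, and no logarithmic factor separates the upper and lower bounds.

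**Keywords.** Stochastic rules, finite partitioning, sample complexity, Kullback-Leibler divergence, agnostic learning, star number

## 1. Introduction

In 1992, Yamanishi extended the PAC model to *stochastic rules*, that is, to conditional distributions of a class given an attribute vector (Yamanishi, 1992). His main objects were *rules with finite partitioning*, each specified by a partition of the domain and a free probability for each cell. For a finite family $\mathcal M$ of partitions with at most $m$ cells, he showed that an MDL algorithm reaches Hellinger distance $\epsilon$, with probability $1-\delta$, from

$$O\left(\frac m\epsilon\log\frac m\epsilon+\frac{\log|\mathcal M|}{\epsilon}+\frac1\epsilon\log\frac1\delta\right)$$

examples. He asked for lower bounds, for bounds in the Kullback-Leibler divergence, for a treatment of infinite families, and for an agnostic version of the theory.

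For deterministic rules there is a single answer. Every nontrivial learnable class has sample complexity of order $\ln(1/\delta)/\epsilon$, with a constant depending on the class (Ehrenfeucht et al., 1989; Hanneke, 2016a). We show that for stochastic rules with finite partitioning there are exactly three answers.

Define the *breadth* of a family as the largest number of cells such that each contains a point lying in none of the others. A family is learnable if and only if its partitions have boundedly many cells and its cells have finite VC dimension. The sample complexities of the learnable families have the following orders, where $\ell=\ln(1/\delta)$.

| Family | Variation | Hellinger, quadratic | Kullback-Leibler |
|---|---|---|---|
| I. Finite | $\ell/\epsilon^2$ | $\ell/\epsilon$ | $\ell/\epsilon$ |
| II. Infinite, of finite breadth | $\ell/\epsilon^2$ | $(\ln\ln\frac1\epsilon+\ell)/\epsilon$ | $(\ln\ln\frac1\epsilon)\,\ell/\epsilon$ |
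| III. Of infinite breadth | $\ell/\epsilon^2$ | $(\ln\frac1\epsilon+\ell)/\epsilon$ | $(\ln\frac1\epsilon)\,\ell/\epsilon$ |

We also show that the last two columns are the sample complexities of *agnostic* learning under the quadratic and logarithmic losses. Thus coding the labels almost as well as the best rule in the class takes the same order of examples whether or not the class contains the truth. The three factors have the same growth rates as the penalties of Akaike (1974), of Hannan and Quinn (1979), and of MDL.

Let us relate these results to earlier research. Learnability itself is well understood (Kearns & Schapire, 1994; Alon et al., 1997), and polynomial learnability in the Kullback-Leibler divergence was related to that in the quadratic distance by Abe, Takeuchi and Warmuth (1991). Entropy methods give rates for general classes (Yang & Barron, 1999; Bilodeau, Foster & Roy, 2023), but for classes as small as ours they leave logarithmic factors undetermined.

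For classification with noise bounded away from $1/2$, a logarithm can be necessary (Massart & Nédélec, 2006). Its presence is governed by the star number (Hanneke & Yang, 2015; Hanneke, 2016b), and our breadth is the star number centered at the empty set. The closest precedent for the middle row is due to Gao, Han and Zhang (2020). For piecewise constant Gaussian sequences, they found an iterated logarithm with two pieces and a logarithm with three. The Kullback-Leibler risk at high confidence has been studied for finite alphabets (Mourtada, 2025) and for a fixed partition (*Minimax conditional distribution estimation*, 2026). To our knowledge, it was not known that the three rows exhaust all families, and neither the exact Kullback-Leibler orders nor their agnostic counterparts had been determined.

The most delicate bound is the agnostic one for the logarithmic loss in type II. The usual way to control this loss is to keep all probabilities above $\epsilon$, but that costs a factor $\ln(1/\epsilon)$. We use a floor that varies with the attribute vector and is high where a small cell could be hidden. Finite breadth makes this floor cheap, and it reduces all relevant likelihood ratios to powers of $\ln(1/\epsilon)$. Borrowed tools are credited where they are used.

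All results concern sample size and ignore computation time. The Kullback-Leibler and agnostic learners may output rules outside the class. For the former we show that this is unavoidable.

Section 2 defines the types of families, and Section 3 gives the learning criteria. Section 4 develops the tools used by the algorithms. Section 5 proves the upper and lower bounds, and Section 6 assembles the classification.

## 2. Types of partition families and some examples

Let the domain $\mathcal X$ be finite or countably infinite, and let the range be $\{0,1\}$. Let $\mathcal M$ be a nonempty family of partitions of $\mathcal X$, each into finitely many nonempty cells. We write $\mathcal C$ for the class of all stochastic rules $P(y\mid x)$ that are constant on the cells of some $M\in\mathcal M$. If $P$ is constant on a set $B$, its value there is written $P(y\mid B)$.

Let $\mathcal A$ be the set of all cells of all partitions in $\mathcal M$. Let $m=\sup_{M\in\mathcal M}|M|$, and let $d$ be the larger of $1$ and the VC dimension of $\mathcal A$.

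**Definition 1 (Breadth).** The *breadth* $b$ is the supremum of the numbers $K$ for which there are cells $A_1,\dots,A_K\in\mathcal A$ and points $x_1,\dots,x_K$ such that $x_j\in A_i$ if and only if $i=j$. □

Notice that $m\le b$ and $d\le b$.

**Definition 2 (Types).** The family $\mathcal M$ is of

- *type I* if $\mathcal A$ is finite, and then $\varphi(\epsilon)=1$;
- *type II* if $\mathcal A$ is infinite and $b<\infty$, and then $\varphi(\epsilon)=\ln\ln(1/\epsilon)$;
- *type III* if $b=\infty$ and $m,d<\infty$, and then $\varphi(\epsilon)=\ln(1/\epsilon)$;
- *type IV* if $m=\infty$ or $d=\infty$. □

Stochastic decision lists and trees over $\{0,1\}^n$ are of type I. For other examples, take $n$ integer attributes and tests of the form $x_i\le a$. Trees of depth one are of type II, because their cells form $2n$ chains and so $b\le2n$. Trees of any fixed depth $k\ge2$ are of type III, because all the sets $\{x_1=a\}$ are cells. Trees of unbounded depth are of type IV.

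## 3. Learning criteria

Examples $(x,y)$ are drawn independently from an unknown distribution $\mu$ whose marginal on $\mathcal X$ is $Q$. With expectations over $x\sim Q$, the four distances are

$$d_H(P,P')=E\sum_y\big(\sqrt{P}-\sqrt{P'}\big)^2,\qquad d_V(P,P')=E\sum_y|P-P'|,$$

$$d_Q(P,P')=E\sum_y(P-P')^2,\qquad d_{KL}(P,P')=E\sum_yP\ln\frac P{P'}.$$

They satisfy

$$d_Q\le d_V,\qquad d_Q\le4d_H\le4d_{KL}.\tag{1}$$

**Definition 3 (Sample complexity).** For $\ast\in\{H,V,Q,KL\}$, let $N_\ast(\epsilon,\delta)$ be the least sample size for which some algorithm has the following property. For every $Q$ and every target $P^*\in\mathcal C$, its output $h$ satisfies $d_\ast(P^*,h)<\epsilon$ with probability at least $1-\delta$. An algorithm is *proper* if it always outputs a member of $\mathcal C$. □

The *quadratic loss* of a rule $h$ is $2(h(1\mid x)-y)^2$, and its *logarithmic loss* is $-\ln h(y\mid x)$. For either loss, $R(h)$ denotes the expected loss under $\mu$.

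**Definition 4 (Agnostic sample complexity).** For the quadratic and logarithmic losses respectively, let $N_Q^{ag}(\epsilon,\delta)$ and $N_{KL}^{ag}(\epsilon,\delta)$ be the least sample sizes for which some algorithm achieves
$$R(h)<\inf_{P\in\mathcal C}R(P)+\epsilon$$
with probability at least $1-\delta$, for every distribution $\mu$. □

When the target $P^*$ lies in $\mathcal C$, the difference $R(h)-R(P^*)$ equals $d_Q(P^*,h)$ or $d_{KL}(P^*,h)$. Hence

$$N_Q\le N_Q^{ag},\qquad N_{KL}\le N_{KL}^{ag}.\tag{2}$$

From now on $\delta\le1/10$, and $\epsilon$ is smaller than a constant depending on $\mathcal M$. We write
$$L=\ln(1/\epsilon),\qquad\ell=\ln(1/\delta),\qquad\varphi=\varphi(\epsilon).$$
The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve constants depending only on $\mathcal M$. Rescaling $\epsilon$ and $\delta$ by constants changes our bounds by constant factors. So in each upper bound it suffices to obtain error $O(\epsilon)$ with probability $1-O(\delta)$.

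## 4. Components of the learning strategy

### 4.1. *Estimating the mass of cells*

For $B\subseteq\mathcal X$ put $\mu_y(B)=\mu(B\times\{y\})$. The empirical versions of $\mu$, $\mu_y$ and $Q$, formed from $N$ examples, carry hats. Breadth enters through the following fact, a form of the link between star number and disagreement coefficient in Hanneke and Yang (2015).

**Lemma 1 (Small cells have a small union).** Let $b<\infty$, let $\nu$ be a finite measure on $\mathcal X$, and let $F\subseteq\mathcal X$. The union of all sets $F\cap A$ with $A\in\mathcal A$ and $\nu(F\cap A)\le w$ has measure at most $bw$.

*Proof.* Take a finite subset of the union, and a minimal cover of it by such sets. Each member of the cover contains a point of $F$ lying in no other member. So the cover has at most $b$ members, and the finite subset has measure at most $bw$. Since $\mathcal X$ is countable, the claim follows. □

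We use two published forms of the VC inequality for a family of VC dimension at most $d$. Here $C_0$ is an absolute constant.

- *Additive form* (Talagrand, 1994). For $n$ examples, with probability at least $1-e^{-u}$, all empirical frequencies are within $C_0\sqrt{(d+u)/n}$ of the probabilities.
- *Relative form* (see Boucheron, Bousquet & Lugosi, 2005, Theorem 5.1). If $t\le1/16$ and $n\ge C_0(d\ln(1/t)+\ell)/t$, then with probability at least $1-\delta$ every probability $p$ and its frequency $\hat p$ satisfy $|p-\hat p|\le\sqrt{t\max(p,\hat p)}$.

**Lemma 2 (Uniform deviations).** Let $\mathcal M$ be of type I, II or III. Fix $F\subseteq\mathcal X$, $\nu\in\{\mu_0,\mu_1,Q\}$ and $t\le1/16$. Each statement below holds with probability at least $1-\delta$, simultaneously for all $B=F\cap A$ with $A\in\mathcal A$.

(a) If $N\ge C(\varphi(t)+\ell)/t$, then
$$\big|\sqrt{\hat\nu(B)}-\sqrt{\nu(B)}\big|\le\sqrt t.\tag{3}$$

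(b) If $\mathcal M$ is of type II and $N\ge C\ell/t$, then $\nu(B)\le2\hat\nu(B)+t$.

*Proof.* For type I, part (a) follows from Bernstein's inequality and a union bound. For type III, it follows from the relative VC inequality.

For type II we argue scale by scale, as in Giné and Koltchinskii (2006). Fix $w>0$ and $u\ge1$. Let $U$ be the union of the sets $B$ with $\nu(B)\le w$, so that $\nu(U)\le bw$ by Lemma 1. Put $n=N\hat\nu(U)$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$|n/N-\nu(U)|\le\sqrt{2bwu/N}+u/N,$$
and then $n\le2Nbw+2u$. Given $n$, these $n$ points are independent draws from $\nu$ conditioned on $U$. The additive VC inequality bounds $|\hat\nu(B)-\nu(B)|$ by $C_0\sqrt{n(d+u)}/N+|n/N-\nu(U)|$. Thus, with probability at least $1-3e^{-u}$,

$$\sup_{B:\,\nu(B)\le w}|\hat\nu(B)-\nu(B)|\lesssim\sqrt{wu/N}+u/N.\tag{4}$$

For (a), apply (4) to $w=2^jt$ for $0\le j\le J=\lceil\log_2(1/t)\rceil$, with $u=\ln(3(J+1)/\delta)\lesssim\varphi(t)+\ell$. If $C$ is large, each supremum is at most $\sqrt{wt}/2$. When $\nu(B)\le t$, this gives (3) because $|\sqrt{\hat\nu}-\sqrt\nu|\le\sqrt{|\hat\nu-\nu|}$. When $w/2<\nu(B)\le w$, it gives (3) because $|\sqrt{\hat\nu}-\sqrt\nu|\le|\hat\nu-\nu|/\sqrt\nu$.

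For (b), apply (4) to $w=2^jt$ for all $j\ge1$, with $u=j+\ln(3/\delta)$. The failure probabilities sum to less than $\delta$. If $C$ is large, each supremum is at most $w/4$. Hence $\hat\nu(B)\ge\nu(B)/2$ whenever $\nu(B)>t$. □

We shall use two consequences of (3):

$$|\hat\nu-\nu|\le2\sqrt{t\min(\nu,\hat\nu)}+t,\qquad\max(\nu,\hat\nu)\le2\min(\nu,\hat\nu)+2t.\tag{5}$$

In type II it is essential that $F$ be fixed before the sample is drawn. Intersections of two arbitrary cells can have infinite breadth, as intervals show.

### 4.2. *Refitting a rule on one set*

Put $\kappa(u,v)=u\ln(u/v)-u+v$.

**Lemma 3 (Divergence and square roots).** We have $\kappa(u,v)\ge(\sqrt u-\sqrt v)^2$. Conversely, $\kappa(u,v)\le9(\sqrt u-\sqrt v)^2$ if $u\le4v$, and $\kappa(u,v)\le9L(\sqrt u-\sqrt v)^2$ if $u\le v/\epsilon$.

*Proof.* The first claim follows from $\ln\sqrt{v/u}\le\sqrt{v/u}-1$. The second follows from $\kappa(u,v)\le(u-v)^2/v$. If $4v<u\le v/\epsilon$, then $\kappa(u,v)\le uL$ and $u\le4(\sqrt u-\sqrt v)^2$. □

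Let $q_B(y)=\mu_y(B)/Q(B)$, chosen arbitrarily if $Q(B)=0$. This is the best constant prediction on $B$ for both losses. To *refit* a rule on $B$ is to replace its value there by
$$\hat q_B(y)=\frac{\hat\mu_y(B)+t}{\hat Q(B)+2t}.$$

**Lemma 4 (Cost of refitting).** Suppose that (3) holds for $B$ with $\nu=\mu_0$ and with $\nu=\mu_1$. For either loss, predicting $\hat q_B$ instead of $q_B$ on $B$ increases $R$ by at most $72t$.

*Proof.* Put $a_y=\hat\mu_y(B)+t$. Then $\mu_y(B)\le2a_y$ and $|\sqrt{\mu_y(B)}-\sqrt{a_y}|\le2\sqrt t$. The increase in logarithmic loss equals
$$\sum_y\kappa(\mu_y(B),a_y)-\kappa(Q(B),a_0+a_1),$$
which is at most $72t$ by Lemma 3. By Pinsker's inequality, the increase in quadratic loss is no larger. □

### 4.3. *Mixing finitely many rules*

The next lemma is a special case of the method of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023). We include a proof. What matters for us is that $\ln K$ is not multiplied by $\ln\Lambda$.

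**Lemma 5 (Mixing).** Let $g_1,\dots,g_K$ be positive rules with $g_j\le\Lambda g_k$ everywhere, for all $j,k$, where $\Lambda\ge e$. From $N$ examples one can find a rule $h$ whose logarithmic loss satisfies, with probability at least $1-\delta$,
$$R(h)\le\min_kR(g_k)+\frac{2\ln K+24\,\ell\ln\Lambda}{N}.$$

*Proof.* Start with weights $\pi_1(k)=1/K$. At step $i$, let $h_i=\sum_k\pi_i(k)g_k$ and set
$$\pi_{i+1}(k)=\pi_i(k)\cdot\frac12\left(1+\frac{g_k(y_i\mid x_i)}{h_i(y_i\mid x_i)}\right).$$
The weights continue to sum to one. Output $h=\frac1N\sum_{i\le N}h_i$.

Let $g_k$ be the best rule. Put $U_i=\ln\big(g_k(y_i\mid x_i)/h_i(y_i\mid x_i)\big)$ and
$$W_i=2\ln\frac{1+e^{U_i}}2=U_i+2\ln\cosh(U_i/2).$$
Then $|U_i|\le\ln\Lambda$. Since $\pi_{N+1}(k)\le1$, we have $\sum_iW_i\le2\ln K$.

The inequalities $z^2/(2+2|z|)\le\ln\cosh z\le|z|$ give $|W_i|\le2|U_i|$ and $W_i\ge U_i+U_i^2/(6\ln\Lambda)$. With $\lambda=1/(24\ln\Lambda)$, it follows that
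$$e^{-\lambda W_i}\le1-\lambda W_i+\lambda^2W_i^2\le1-\lambda U_i.$$
Given the past, the mean of $U_i$ is $R(h_i)-R(g_k)$. Therefore $\exp\{\lambda\sum_i(R(h_i)-R(g_k)-W_i)\}$ has expectation at most one. Markov's inequality and the convexity of $R$ complete the proof. □

## 5. Sample complexity bounds

In Sections 5.1–5.3, $\mathcal M$ is of type I, II or III.

### 5.1. *Upper bounds for the Hellinger and variation distances*

The following is a minimum distance method in the tradition of Yatracos (1985). Each candidate is tested only on subsets of its own cells, so that Lemma 2 applies to the target.

**Theorem 1 (Proper upper bounds).** Proper algorithms achieve $N_H\lesssim(\varphi+\ell)/\epsilon$ and $N_V\lesssim\ell/\epsilon^2$.

*Proof.* For a rule $P$ with partition $M$, define its *discrepancy* by

$$\hat D(P,M)=\max_{A\in M,\ A'\in\mathcal A,\ y}\Big|\sqrt{\hat\mu_y(A\cap A')}-\sqrt{P(y\mid A)\,\hat Q(A\cap A')}\Big|.\tag{6}$$

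Put $t=\epsilon/(51m^2)$. Output any rule in $\mathcal C$ with discrepancy at most $2\sqrt t$, or an arbitrary rule in $\mathcal C$ if there is none.

Let the target $P^*$ have partition $M^*$. Apply Lemma 2(a) to each $F\in M^*$ and to all three measures. On a subset $B$ of a cell of $M^*$ we have $\mu_y(B)=P^*(y\mid B)Q(B)$. So $\hat D(P^*,M^*)\le2\sqrt t$.

Let $(P,M)$ be the output, and let $B=A\cap A^*$ be nonempty, with $A\in M$ and $A^*\in M^*$. The set $B$ occurs in both discrepancies. Hence
$$\big|\sqrt{P(y\mid B)}-\sqrt{P^*(y\mid B)}\big|\sqrt{\hat Q(B)}\le4\sqrt t.$$
By (3), the same holds with $Q$ in place of $\hat Q$ and $5$ in place of $4$. Squaring and summing over $B$ and $y$ gives $d_H(P^*,P)\le50m^2t<\epsilon$.

For the variation distance, delete the square roots in (6) and use the threshold $2t$, with $t=\epsilon/(11m^2)$. The additive VC inequality gives deviations of at most $t$ when $N\ge C\ell/t^2$. The same argument then gives $d_V(P^*,P)\le10m^2t<\epsilon$. □

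### 5.2. *An agnostic upper bound for the quadratic loss*

Both agnostic algorithms first minimize the empirical loss and then correct the result. As in Audibert's (2007) star algorithm, a poor first choice guarantees that a large correction is available. We describe the first step for both losses together.

For the quadratic loss, let $\mathcal C'=\mathcal C$. For the logarithmic loss, let $\mathcal C'$ consist of the rules in $\mathcal C$ with values in $[\epsilon,1-\epsilon]$. This restriction raises the infimum of $R$ by at most $2\epsilon$. Fix $P^*\in\mathcal C'$, with partition $M^*$, whose expected loss is within $\epsilon$ of the infimum over $\mathcal C'$. We take $t=\epsilon$ in Lemma 2(a) and Lemma 4.

Let $P_0\in\mathcal C'$, with partition $M_0$, minimize the empirical loss on a first sample of size at least $C(\varphi+\ell)/\epsilon$. Let $g(x,y)$ be the loss of $P_0$ minus the loss of $P^*$, and put
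$$\Delta=E_\mu g=R(P_0)-R(P^*),\qquad V=E_\mu g^2.$$
For each $y$, the function $g$ is constant on each of the at most $m^2$ sets $A_0\cap A^*$, where $A_0\in M_0$ and $A^*\in M^*$. Its empirical mean is at most zero. Lemma 2(a) with $F\in M^*$, together with (5), gives

$$\Delta\lesssim\sqrt{\epsilon V}+\epsilon\max|g|.\tag{7}$$

From now on we condition on the first sample. If $\Delta<0$, we replace $(P^*,M^*)$ by $(P_0,M_0)$ in the analysis. Thus we may assume that $\Delta\ge0$, and (7) still holds.

A *piece* is a nonempty set $A_0\cap A$ with $A_0\in M_0$ and $A\in\mathcal A$. Let $G(B)$ be the decrease in $R$ obtained by changing $P_0$ to $q_B$ on the piece $B$, and put $G=\sup_BG(B)$.

Let $q$ be the rule that equals $q_B$ on each $B=A_0\cap A^*$. For any rule $P$ that is constant on these sets, $R(P)-R(q)=d_\ast(q,P)$, where $d_\ast$ is $d_Q$ or $d_{KL}$ according to the loss. Since $\Delta\ge0$,

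$$d_\ast(q,P^*)\le d_\ast(q,P_0)\le m^2G.\tag{8}$$

**Theorem 2 (Agnostic upper bound, quadratic loss).** $N_Q^{ag}\lesssim(\varphi+\ell)/\epsilon$.

*Proof.* Here $|g|\le4|P_0(1\mid x)-P^*(1\mid x)|$. So (8) gives $V\lesssim G$, and (7) gives $\Delta\lesssim\sqrt{\epsilon G}+\epsilon$.

Draw a second sample of the same size. Refit $P_0$ on a piece $\hat B$ that maximizes
$$\hat G(B)=2\hat Q(B)\big(\hat q_B(1)-P_0(1\mid B)\big)^2,$$
and output the resulting rule $h$.

By Lemma 2(a) with $F\in M_0$, (3) holds for all pieces. Recall that $G(B)=2Q(B)(q_B(1)-P_0(1\mid B))^2$. From (3) and Lemma 4,
$$\Big|\sqrt{\hat G(B)}-\sqrt{G(B)}\Big|\le\sqrt{2\epsilon}+\sqrt{72\epsilon}\le10\sqrt\epsilon.$$
Hence $\sqrt{G(\hat B)}\ge\sqrt G-20\sqrt\epsilon$. Using Lemma 4 again,
$$R(h)-R(P^*)\le C\sqrt{\epsilon G}+C\epsilon-\max\big(\sqrt G-20\sqrt\epsilon,\,0\big)^2.$$
The right side is $O(\epsilon)$ for every $G\ge0$. □

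### 5.3. *An agnostic upper bound for the logarithmic loss*

**Theorem 3 (Agnostic upper bound, logarithmic loss).** $N_{KL}^{ag}\lesssim\varphi\ell/\epsilon$.

We use at most three independent samples, each of size $N=\lceil C\varphi\ell/\epsilon\rceil$.

*Proof for type I.* The common refinement of the partitions in $\mathcal M$ is finite. Predict $\hat q_B$ on each of its cells $B$. Apply Lemma 2(a) to this single partition, and then Lemma 4. The result is within $O(\epsilon)$ of the best rule on the refinement, which is at least as good as every rule in $\mathcal C$. □

*Proof for type III.* We use the reduction of Hopkins et al. (2022) with the optimal PAC learner of Hanneke (2016a). That learner is deterministic. Given $N\ge C_0(d+\ell)/t$ points labeled by a set $A\in\mathcal A$, it returns a set $\tilde A$ with $Q(A\triangle\tilde A)\le t$, with probability at least $1-\delta$.

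Run it on each of the at most $(N+1)^d$ labelings that $\mathcal A$ induces on the attribute vectors of the first sample. With probability $1-O(\delta)$, the resulting list of sets approximates every cell of $M^*$ to within $\epsilon/L$.

Take an evenly spaced grid of $O(1/\epsilon)$ points in $[\epsilon,1-\epsilon]$, with spacing at most $\epsilon$ and including the endpoints. For every $p\in[0,1]$, the grid point $p'$ nearest to $(1-2\epsilon)p+\epsilon$ satisfies $p'\ge(1-2\epsilon)p$ and $1-p'\ge(1-2\epsilon)(1-p)$.

Form all decision lists that test at most $m$ of the listed sets, predict a grid value on each, and predict $1/2$ by default. There are $K$ of them, with $\ln K\lesssim\ln N+L\lesssim L+\ell$. One of them is at least $(1-2\epsilon)P^*$ outside a set of measure $m\epsilon/L$, and its loss never exceeds $L$. Its expected loss is therefore at most $R(P^*)+O(\epsilon)$. Lemma 5, applied to the second sample with $\Lambda=1/\epsilon$, completes the proof. □

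*Proof for type II.* Obtain $P_0$ from the first sample as in Section 5.2. In what follows, hats refer to the second sample. With probability $1-O(\delta)$, the following hold for all three measures:

- (3) with $t=\epsilon$, for every $F\in M_0\cup M^*$;
- Lemma 2(b) with $t=\epsilon/\varphi$, for every $F\in M^*$.

**Step 1: either one refit suffices, or $P^*$ is close to $P_0$.** Let $\hat D=\hat D(P_0,M_0)$ as in (6). Let $D$ be the supremum of the same expression under the true measures. Corresponding terms differ by at most $2\sqrt\epsilon$. Since
$$G(B)=\sum_y\kappa\big(\mu_y(B),\,P_0(y\mid B)Q(B)\big),$$
Lemma 3 gives $G\lesssim LD^2$.

We next bound $V$. For $p,p'\in[\epsilon,1]$ and $a\in[0,1]$,
$$a\ln^2(p/p')\lesssim L^2\big[(\sqrt a-\sqrt p)^2+(\sqrt a-\sqrt{p'})^2\big].$$
Indeed, if both $\sqrt p$ and $\sqrt{p'}$ are at least $\sqrt a/2$, the left side is at most $16(\sqrt p-\sqrt{p'})^2$. Otherwise $a$ is at most four times the bracket, and $|\ln(p/p')|\le L$. Apply this with $a=q(y\mid x)$, $p=P^*(y\mid x)$ and $p'=P_0(y\mid x)$. By (1) and (8),

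$$d_H(P_0,P^*)\lesssim G\lesssim LD^2,\qquad V\lesssim L^2G\lesssim L^3D^2.\tag{9}$$

Thus (7) gives $\Delta\lesssim L^{3/2}\sqrt\epsilon\,D+\epsilon L$.

If $\hat D>L^2\sqrt\epsilon$, the algorithm refits $P_0$ on a piece attaining $\hat D$ and stops. In this case $\Delta\lesssim\hat D^2/\sqrt L$. By Lemmas 3 and 4, the refit lowers $R$ by at least $(\hat D-2\sqrt\epsilon)^2-72\epsilon\ge\hat D^2/2$. For small $\epsilon$ this exceeds $\Delta$, so the output is at least as good as $P^*$.

Assume now that $\hat D\le L^2\sqrt\epsilon$, and put $r=L^8\epsilon$. Let $\mathcal N$ be the set of rules $P\in\mathcal C'$, each taken with a partition $M$, such that

$$\hat Q(B)\Big(\sqrt{P(y\mid B)}-\sqrt{P_0(y\mid B)}\Big)^2\le r,\qquad\hat\mu_y(B)\ln^2\frac{P(y\mid B)}{P_0(y\mid B)}\le r\tag{10}$$

for both $y$ and all pieces $B=A_0\cap A$ with $A\in M$. For $P=P^*$, (5) and (9) show that the left sides are $O(L^7\epsilon)$. Hence $P^*\in\mathcal N$.

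**Step 2: a short list of representatives.** We claim that $\mathcal N$ can be divided into $L^{O(1)}$ groups such that any two rules in one group satisfy

$$E_{\hat\mu}\ln^2(P/P')\le\epsilon.\tag{11}$$

Each function $\ln(P/P_0)$ is a sum of at most $2m^2$ functions $\gamma1_{B\times\{y\}}$, where $B$ is a piece, $|\gamma|\le L$ and $\gamma^2\hat\mu_y(B)\le r$. It suffices to cover these summands in $L^2(\hat\mu)$ by $L^{O(1)}$ balls of radius $\eta=\sqrt\epsilon/(4m^2)$.

A summand with $\hat\mu_y(B)\le\eta^2/L^2$ is within $\eta$ of zero. For the others, fix $y$, the cell $A_0$, and one of the $O(L)$ dyadic numbers $w$ for which $w/2<\hat\mu_y(B)\le w$. Then $|\gamma|\le\sqrt{2r/w}$. Round $\gamma$ to a multiple $\gamma'$ of $\eta/(2\sqrt w)$. This leaves $O(L^4)$ values.

By Lemma 1, the sets $B$ in question lie in one set of $\hat\mu_y$-measure at most $bw$. Under any probability measure, a family of VC dimension at most $d$ contains an $\alpha$-cover, for the measure of the symmetric difference, of size at most $(C_0/\alpha)^d$ (Haussler, 1995). Take $\alpha=\eta^2/(8br)$. We obtain $L^{O(1)}$ of these sets such that every $B$ has one of them, $B'$, with $\hat\mu_y(B\triangle B')\le w\eta^2/(8r)$. The distance between $\gamma1_{B\times\{y\}}$ and $\gamma'1_{B'\times\{y\}}$ is then at most
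$$|\gamma|\sqrt{\hat\mu_y(B\triangle B')}+|\gamma-\gamma'|\sqrt w\le\eta.$$
This proves the claim.

In each group, the algorithm chooses a *representative* whose empirical loss is within $\epsilon$ of the infimum over the group.

**Step 3: a floor that depends on $x$.** Define
$$w(x)=\epsilon+\min\{\hat Q(B):B\text{ is a piece containing }x\},\qquad z(x)=\frac{\epsilon}{L\,w(x)}.$$
Let $s\ge\epsilon$. By (5), a piece with $\hat Q(B)<s$ has $Q(B)\le4s$. Applying Lemma 1 in each cell of $M_0$ gives $Q\{w<s\}\le4mbs$. Each of the $O(L)$ dyadic ranges of $w$ therefore contributes $O(1)$ to $E[1/w]$, and

$$E\,z\lesssim\epsilon.\tag{12}$$

The first condition in (10) implies that every $P\in\mathcal N$ satisfies, at every $(x,y)$,
$$\big(\sqrt P-\sqrt{P_0}\big)^2\le\frac{2r}{w(x)}=2L^9z(x).$$
So $P\le2P'+16L^9z$ for all $P,P'\in\mathcal N$. With $\Lambda=17L^9$, this gives

$$P+z\le\Lambda(P'+z)\qquad\text{for all }P,P'\in\mathcal N.\tag{13}$$

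Notice that $\ln\Lambda\lesssim\varphi$. Replace each representative $P$ by the rule $P^+=(P+z)/(1+2z)$.

**Step 4: one of these rules is good.** Let $P'$, with partition $M'$, represent the group of $P^*$, and put $\gamma=\ln(P^*/P')$. By (13),

$$R(P'^+)-R(P^*)\le2E\,z+E_\mu\min(\gamma,\ln\Lambda).\tag{14}$$

By the choice of the representative, $E_{\hat\mu}\gamma\le\epsilon$. We compare this empirical mean with the last term of (14).

The function $\gamma$ is constant on each of the at most $2m^2$ sets $S=(A^*\cap A')\times\{y\}$, where $A^*\in M^*$ and $A'\in M'$. On each of them $\hat\mu(S)\gamma^2\le\epsilon$, by (11). There are two cases.

- If $|\gamma|\le1$, then $\min(\gamma,\ln\Lambda)=\gamma$, and (5) gives $|\gamma|\,|\mu(S)-\hat\mu(S)|\le3\epsilon$.
- If $|\gamma|>1$, then $\hat\mu(S)|\gamma|\le\epsilon$, and Lemma 2(b) gives
$$\mu(S)\min(\gamma,\ln\Lambda)\le2\hat\mu(S)|\gamma|+\frac\epsilon\varphi\ln\Lambda\lesssim\epsilon.$$

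In both cases $\mu(S)\min(\gamma,\ln\Lambda)\le\hat\mu(S)\gamma+O(\epsilon)$. Summing over $S$ and using (12) and (14), we obtain $R(P'^+)\le R(P^*)+O(\epsilon)$.

Finally, apply Lemma 5 to the rules $P^+$, using the third sample. Their ratios are at most $\Lambda$ by (13), and their number $K$ satisfies $\ln K\lesssim\varphi$. The additional loss is $O(\varphi\ell/N)=O(\epsilon)$. This proves Theorem 3. □

### 5.4. *Lower bounds*

The lower bounds hold for all algorithms, including randomized and improper ones. They use the fact that a rule taking one value on a cell and another value off that cell belongs to $\mathcal C$. The next lemma is the reason that no intermediate types exist.

**Lemma 6 (Unavoidable configurations).** Let $0<w<1/4$. Put $K=\lfloor\log_2(1/w)\rfloor$ in type II and $K=\lfloor1/w\rfloor$ in type III. There are cells $A_1,\dots,A_K$, points $x_1,\dots,x_K$, and a distribution $Q$ on these points such that
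$$x_i\in A_i,\qquad x_j\notin A_i\ \text{ for }j>i,\qquad Q(x_i)\ge w,\qquad Q(A_i)\le2Q(x_i).$$

*Proof.* In type III, take the cells and points from Definition 1 and let $Q$ be uniform.

In type II, call two points equivalent if no cell separates them. Since $\mathcal A$ is infinite, there are infinitely many equivalence classes. Let $Z_1$ contain one point from each class.

Suppose an infinite set $Z_i\subseteq Z_1$ is given. Some partition in $\mathcal M$ splits it into finitely many nonempty parts, at least two in number. Let $Z_{i+1}$ be an infinite part. Choose $x_i$ in another part, and let $A_i$ be the cell of that partition containing $x_i$. Then $A_i$ misses $Z_{i+1}$, and so it misses all later points. Finally, put $Q(x_i)=2^{i-1}/(2^K-1)$. □

**Theorem 4 (Lower bounds).** In types I, II and III,
$$N_V\gtrsim\ell/\epsilon^2,\qquad N_Q\gtrsim(\varphi+\ell)/\epsilon,\qquad N_{KL}\gtrsim\varphi\ell/\epsilon.$$
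For every family and every $\epsilon\le1/32$, all four sample complexities are at least $\max(m,d)/4$.

*Proof.* We use the standard two-point and Fano inequalities (Tsybakov, 2009, Chapter 2). The divergence of a coin with probability $1/2+\gamma$ from a fair coin is at most $4\gamma^2$.

*The confidence terms.* Distinguishing these two coins with error at most $\delta$ requires $N\ge\ln(1/(4\delta))/(4\gamma^2)$. Constant rules belong to $\mathcal C$. Taking $\gamma=\epsilon$ gives $N_V\gtrsim\ell/\epsilon^2$, and taking $\gamma=\sqrt{2\epsilon}$ gives $N_Q\gtrsim\ell/\epsilon$. By (1), this settles type I.

*The quadratic distance in types II and III.* Use Lemma 6 with $w=8\epsilon$, and define
$$P_i(1\mid x)=\tfrac12+\gamma_i1_{A_i}(x),\qquad\gamma_i^2=2\epsilon/Q(x_i)\le\tfrac14.$$
For $i<j$, the point $x_j$ alone gives $d_Q(P_i,P_j)\ge4\epsilon$. Since $\sqrt{d_Q}$ satisfies the triangle inequality, a successful learner identifies the index of the target. The divergence of $P_i$ from the constant rule $1/2$ is at most $4\gamma_i^2Q(A_i)\le16\epsilon$. Fano's inequality gives $(1-\delta)\ln K\le16N\epsilon+\ln2$. Hence $N\gtrsim\varphi/\epsilon$.

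*The Kullback-Leibler divergence in types II and III.* We adapt the unseen-symbol argument used for finite alphabets (cf. Mourtada, 2025). Use Lemma 6 with $w=\epsilon$. For small $\epsilon$ we have $\ln K\ge8$. Put $\rho=8\epsilon/\ln K\le\epsilon$.

Let $\mu^0$ draw $x$ from $Q$ and label it $0$. Let $\mu^i$ draw from $\mu^0$ with probability $1-\rho$, and otherwise draw $x$ from $Q(\cdot\mid A_i)$ and label it $1$. Under $\mu^i$, the conditional probability of the label $1$ is constant on $A_i$ and zero elsewhere. So all these distributions have targets in $\mathcal C$.

Under $\mu^0$, a successful output $h$ satisfies $\sum_iQ(x_i)h(1\mid x_i)<\epsilon$. At least half of the indices then satisfy

$$Q(x_i)h(1\mid x_i)\le2\epsilon/K.\tag{15}$$

Fix an index $i$ for which (15) has probability at least $1/4$ under $\mu^0$. Under $\mu^i$, the whole sample comes from $\mu^0$ with probability $(1-\rho)^N$. So (15) has probability at least $(1-\rho)^N/4$ under $\mu^i$.

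Let $Q^i$ be the marginal of $\mu^i$. Under $\mu^i$, the error $d_{KL}$ is the sum of the nonnegative terms $\kappa\big(\mu^i(x,y),Q^i(x)h(y\mid x)\big)$. We have $\mu^i(x_i,1)\ge\rho/2$ and $Q^i(x_i)\le2Q(x_i)$. When (15) holds, the term at $(x_i,1)$ is therefore at least
$$\frac\rho2\left(\ln\frac{\rho K}{8\epsilon}-1\right)=\frac{4\epsilon}{\ln K}\left(\ln\frac K{\ln K}-1\right)\ge\epsilon.$$
Consequently $(1-\rho)^N\le4\delta$, and $N\gtrsim\ell/\rho\gtrsim\varphi\ell/\epsilon$.

*The last claim.* For every finite $K\le\max(m,d)$, there are $K$ points on which $\mathcal C$ realizes all deterministic labelings. Let $Q$ be uniform on them and choose the labeling uniformly. If $N\le K/4$, at least three quarters of the points are unseen, so the expected value of $d_Q$ is at least $3/8$. Since $d_Q\le2$, some target has $d_Q\ge1/8$ with probability at least $1/8>\delta$. The other distances follow from (1). □

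## 6. Results on learnability of stochastic rules with finite partitioning

### 6.1. *The classification*

**Theorem 5 (The three sample complexities).** A family of type IV is not learnable in any of the four distances. For every other family,
$$N_V\asymp\frac{\ln(1/\delta)}{\epsilon^2},\qquad N_H\asymp N_Q\asymp N_Q^{ag}\asymp\frac{\varphi(\epsilon)+\ln(1/\delta)}{\epsilon},$$
$$N_{KL}\asymp N_{KL}^{ag}\asymp\frac{\varphi(\epsilon)\ln(1/\delta)}{\epsilon}.$$
The orders of $N_V$, $N_H$ and $N_Q$ are attained by proper algorithms.

*Proof.* Combine Theorems 1–4 with (1) and (2). □

Yamanishi called a sequence of classes *statistically learnable* if a proper algorithm succeeds with sample size polynomial in $n$, $1/\epsilon$ and $1/\delta$. The proofs above also give a simple exact condition for this.

**Corollary 1 (Statistical learnability).** A sequence of families $\mathcal M_n$ is statistically learnable in the Hellinger, variation or quadratic distance if and only if its parameters $m$ and $d$ are bounded by a polynomial in $n$.

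*Proof.* Necessity is the last claim of Theorem 4. For sufficiency, run the proof of Theorem 1 using only the two VC inequalities. Their constants are absolute, and the union bound is over $3m$ events. The resulting sample sizes are polynomial in $m$, $d$, $1/\epsilon$ and $\ell$. □

### 6.2. *Necessity of the assumptions*

**Proposition 1 (Improper output is needed).** There is a family of type I for which proper learning in $d_{KL}$ requires $N\gtrsim L\ell/\epsilon$.

*Proof.* Take $\mathcal X=\{1,2,3\}$ with the partitions $\{\{1,2\},\{3\}\}$ and $\{\{1\},\{2,3\}\}$. Let $\mu^0$ be uniform on the two examples $(1,0)$ and $(3,1)$. A successful proper output gives the point $2$ the same prediction as the point $1$ or the point $3$. So for some fixed $y$, the event $h(y\mid2)\le2\epsilon$ has probability at least $1/4$.

Now mix the example $(2,y)$ into $\mu^0$ with weight $\rho=2\epsilon/L$. The target is still in $\mathcal C$, and on that event the error is at least $\rho\ln(1/(2\epsilon))\ge\epsilon$. Hence $(1-\rho)^N\le4\delta$. □

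The gaps between the three rows also depend on the probabilities of the cells being free.

**Proposition 2 (Other classes have other orders).** For fixed $\delta$, some class of stochastic rules has $N_Q\asymp\sqrt L/\epsilon$.

*Proof.* On $\mathcal X=\{1,2,\dots\}$, take the rules $P_i(1\mid x)=\frac12+\gamma_i1_{\{i\}}(x)$ with $\gamma_i^2=\frac14\exp(-\ln^2i)$.

All rules with $i\ge e^{\sqrt L}$ are within $\epsilon/2$ of the constant rule $1/2$ in $d_Q$. One can compete with the best of $K$ rules in quadratic loss to within $O((\ln K+\ell)/N)$ (Audibert, 2007). Applying this to the remaining rules and the constant rule gives the upper bound.

For the lower bound, put $Q(i)=2\epsilon/\gamma_i^2\le8\epsilon^{3/4}$ for $i\le e^{\sqrt L/2}$, and place the remaining mass on one further point. The Fano argument in Theorem 4 applies to these indices. □

## 7. Conclusion

We have shown that the learnable families of finite partitions fall into exactly three types. For each type we have determined the order of the sample complexity, in both accuracy and confidence, for all four distances in Yamanishi's criterion. For the quadratic and logarithmic losses, dropping the assumption that the target belongs to the class does not change the order.

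Three questions remain.

(1) *Sharp constants.* Our constants depend on the family. Their optimal dependence on $m$, $d$ and $b$ is not determined here.

(2) *Proper learning in the Kullback-Leibler divergence.* Proposition 1 shows that this problem has a different classification, which we have not found.

(3) *Computation.* Our algorithms search over all cells and partitions. It would be useful to know which families admit these sample sizes in polynomial time.
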